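# A Short Regret Analysis for the Max Objective in the Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the max objective, a policy spends $T$ pulls on $K$ arms and is credited only with the largest total collected from a single arm. The main theorem of Ozbay and Kamble states that their policy ADA-ETC has an explicit logarithmic instance-dependent regret bound and a worst-case regret of $\mathrm{O}(K^{1/3}T^{2/3}\sqrt{\log K})$. We give a short proof for the same policy, with every term of the bound at most the original one. It consists of one application of Ville's inequality, one application of Wald's identity, and a pathwise comparison at the time of commitment. We also give short proofs of the two accompanying lower bounds.

## 1. Introduction

In the stochastic multi-armed bandit (MAB) problem (Lai and Robbins, 1985), a decision-maker repeatedly chooses among $K$ arms with unknown reward distributions. Performance is usually measured by adding up all the rewards. Ozbay and Kamble (2020) proposed counting only the largest of the $K$ per-arm totals. This "max" objective describes, for example, a platform that has a limited number of onboarding jobs with which to produce one well-rated worker.

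Their main result (Theorem 4 in their paper) concerns a policy called Adaptive Explore-then-Commit (ADA-ETC). It shows that this one policy has logarithmic regret on each instance with a unique best arm and nearly optimal regret in the worst case. Our purpose is to prove that result more simply.

**The upper bound.** We keep the original division of the regret into an Explore part and a Commit part, and shorten each of the four steps.

| Step | Original proof | Present proof |
|---|---|---|
| Decomposing the regret | Conditioning on the chosen arm, stochastic dominance, and an extra estimate of the error probability | One pathwise inequality |
| Underestimation of the best arm | Dyadic peeling, a sum–integral comparison, and a separate bound for the last sample | One supermartingale |
| Pulls of a suboptimal arm | An imported lemma on sums of tail probabilities | Wald's identity, with no concentration bound |
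| Committing to a wrong arm | Four separate estimates | One inequality that gives both bounds |

The first and last steps come from the same fact: at commitment, the empirical mean of the chosen arm is at least the index of the best arm. Hence the chosen arm has earned at least as much as the best arm, and its gap is at most the sum of two estimation errors.

**The lower bounds.** The max regret equals the usual regret plus the expected reward left on arms other than the leader. This identity gives brief proofs of the $\Omega(\log T)$ and $\Omega(K^{1/3}T^{2/3})$ lower bounds. They are not used in proving the upper bound.

**Organization.** Section 1.1 credits earlier work. Section 2 sets up the model and states the results, the main one being Theorem 3. Section 3 concludes. All proofs are in the Appendix, and that of Theorem 3 is Appendix C.

### 1.1. Related literature

Three lines of work are relevant.

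**The max objective.** The model, the policy, and the results below (apart from improved constants and terms) are due to Ozbay and Kamble (2020); see also Ozbay and Kamble (2021). Our comparisons refer to the arXiv version. We know of no other analysis of ADA-ETC.

**Index policies.** The ADA-ETC index is a variant of the MOSS index of Audibert and Bubeck (2009). Lattimore (2015) analyzes such indices through two random variables: the largest shortfall of the best arm's index, and the first time a suboptimal arm's index falls below the midpoint of the two means. We use both. He controls the first by peeling and the second by summing tail probabilities. Lattimore and Szepesvári (2020, Chapter 9) and Ozbay and Kamble proceed similarly.

**Sequential analysis.** Averaging exponential supermartingales is the method of mixtures of Robbins and Siegmund (1970); see Howard et al. (2021), and Kaufmann and Koolen (2021) for bandit applications. Bounding a first-passage time by Wald's identity is also classical. Our contribution to these two steps is a power-law mixture and a linear bound that fit the ADA-ETC index. Our lower bounds use the change of measure of Lai and Robbins (1985) and the comparison with identical arms of Auer et al. (2002).

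## 2. Model and the max objective

Let $2\le K<T$ and put $N=T/K$. An instance $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ consists of distributions on $[0,1]$. We label their means $\mu_1\ge\dots\ge\mu_K$ and set $\Delta_i=\mu_1-\mu_i$. The $n$th pull of arm $i$ yields $U^i_n\sim\nu_i$, and all these rewards are independent. Write $S^i_n=U^i_1+\dots+U^i_n$.

At time $t$, a policy $\pi$ uses its past observations to choose an arm $I_t$, and receives a reward $X_t$. Let $n^i_t$ count the pulls of arm $i$ through time $t$, and let $\overline U^i_t=S^i_{n^i_t}$ be that arm's total. The regret is

$$\mathrm{Reg}_T(\pi,\boldsymbol\nu)=\mu_1T-\mathrm E\Big(\max_i\overline U^i_T\Big).$$

The following identity confirms that $\mu_1T$ is the right benchmark.

**Proposition 1.** *Let $W=\sum_i\overline U^i_T-\max_i\overline U^i_T\ge 0$. Every policy satisfies*

$$\mathrm{Reg}_T(\pi,\boldsymbol\nu)=\mathrm E\Big(\sum_i\Delta_i n^i_T+W\Big).\tag{1}$$

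*In particular, the best attainable value of the objective is $\mu_1T$.*

The proof is in Appendix A.

### 2.1. Lower Bounds

A sequence of policies $(\pi_T)$ is *consistent* if its regret is $\mathrm o(T^p)$ for every $p>0$ on every instance with a unique best arm. Let $d_i$ be the infimum of $\mathrm{KL}(\nu_i,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean greater than $\mu_1$.

**Theorem 1.** *If $(\pi_T)$ is consistent and $\mu_1>\mu_2$, then*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi_T,\boldsymbol\nu)}{\log T}\ge\sum_{i=2}^K\frac{\mu_1}{d_i}.$$

The proof is in Appendix B.1. The numerator can be read from (1): each unavoidable pull of arm $i$ costs $\Delta_i$ in the first term and about $\mu_i$ in the second.

**Theorem 2.** *Every policy has regret at least $K^{1/3}T^{2/3}/512$ on some instance.*

The proof is in Appendix B.2. When the arms are identical, a policy either samples most of them heavily, which makes $W$ large, or neglects an arm that could have been slightly better.

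### 2.2. Adaptive Explore-then-Commit (ADA-ETC)

Let $\tau=\lceil N^{2/3}\rceil$ and $\log^+z=\max(\log z,0)$. For $1\le n\le\tau$, define the bonus and the index

$$b_n=\sqrt{\frac4n\log^+\frac{N}{n^{3/2}}},\qquad \mathrm{UCB}^i_n=\frac{S^i_n}{n}+b_n .$$

Note that $b_\tau=0$. After $\tau$ pulls the index is frozen: $\mathrm{UCB}^i_n=\mathrm{UCB}^i_\tau$ for $n>\tau$. Finally, let $\mathrm{LCB}^i_n=\mathrm{UCB}^i_n\mathbf 1\{n\ge\tau\}$.

> **Algorithm 1: ADA-ETC (Ozbay and Kamble, 2020).**
>
> **Explore Phase.** Start with one pull of every arm. At each later time, check whether some arm's current LCB strictly exceeds the current UCB of every other arm. If so, commit to that arm. Otherwise, pull an arm with the largest current UCB.
>
> **Commit Phase.** Give all remaining pulls to the committed arm.

**Remark 1.** *Ties may be broken by any rule that repeats its previous choice when no index has changed, such as a fixed priority order. Some such convention is necessary. If two arms always pay $1$ and ties go to the less-pulled arm, the policy alternates forever and has regret $\lfloor T/2\rfloor$. The original analysis makes the same assumption implicitly, when it treats the selection of an arm that already has $\tau$ pulls as a commitment.*

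An arm that passes the stopping test has a frozen index larger than all the others. Thus, after the first $K$ pulls, ADA-ETC has two properties, and these are all we use:

- **(P1)** It always pulls an arm with the largest current index.
- **(P2)** Once it selects an arm that already has $\tau$ pulls, it stays with that arm.

**Theorem 3 (ADA-ETC performance).** *Suppose that $\mu_1>\mu_2$. For $i\ge2$, put*

$$L_i=\log^+\frac{T\Delta_i^3}{K},\qquad p_i=\min\Big(1,\frac{8K}{T\Delta_i^3}\Big).$$

*Then*

$$\begin{aligned}\mathrm{Reg}_T(\text{ADA-ETC},\boldsymbol\nu)\le{}&\underbrace{\mu_1\sum_{i=2}^K\min\Big(\frac{11+16L_i}{\Delta_i^2},\tau\Big)+\mu_1\tau\sum_{i=2}^Kp_i}_{\text{Explore}}\\&+\underbrace{T\sum_{i=2}^K\Delta_ie^{-\tau\Delta_i^2/2}+T\sum_{i=2}^Kp_i(\Delta_i-\Delta_{i-1})}_{\text{Commit}}.\end{aligned}$$

*Moreover, on every instance,*

$$\mathrm{Reg}_T(\text{ADA-ETC},\boldsymbol\nu)\le\Big(\frac72+\sqrt{\frac{\log K}{2}}\Big)K^{1/3}T^{2/3}.$$

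The proof is in Appendix C. The statement implies Theorem 4 of Ozbay and Kamble term by term:

- Their first sum has $11+16L_i+24\sqrt{L_i}$ in the numerator.
- Their second sum has $\min(2,648K/(T\Delta_i^3))$ in place of $p_i$.
- Their third sum is the same as ours.
- Their fourth sum has $\min(1,320K/(T\Delta_i^3))$ in place of $p_i$.

## 3. Discussion and Conclusion

The difficulty particular to the max objective is that the arm whose rewards count is selected using those same rewards. The proof avoids this dependence by replacing the chosen arm's exploration earnings with those of arm 1, which are never larger. What remains are estimates about individual reward sequences, in which the policy plays no role.

**Future directions.** Ozbay and Kamble also study an extension that rewards the top $m>1$ arms. We have not treated it, and it would be interesting to find a similar replacement argument there.

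## Appendix A. The regret benchmark

### A.1. Proof of Proposition 1

Given the past and $I_t$, the reward $X_t$ has mean $\mu_{I_t}$. Therefore

$$\mathrm E\sum_i\overline U^i_T=\mathrm E\sum_t\mu_{I_t}=\mu_1T-\mathrm E\sum_i\Delta_in^i_T,$$

which gives (1). The right side of (1) is nonnegative, and it vanishes for the policy that always pulls arm 1. ∎

## Appendix B. Proofs of Lower Bounds

Both proofs use the fact that the event $\{n^i_T\le h\}$ is determined by the first $h$ rewards of arm $i$, the rewards of the other arms, and any randomization in the policy. We write $\mathrm P'$ for probabilities after the distribution of arm $i$ has been changed.

### B.1. Proof of Theorem 1

If $\mu_1=1$, then every $d_i$ is infinite and there is nothing to prove. Otherwise $0<d_i<\infty$ for $i\ge2$. Fix $c_i\in(0,1/d_i)$, and put $h_i=\lceil c_i\log T\rceil$ and $A_i=\{n^i_T\le h_i\}$.

We first show that $\mathrm P(A_i)\to0$. Choose $\nu_i'$ with mean $\mu_i'>\mu_1$, and $\gamma$, such that $c_i\mathrm{KL}(\nu_i,\nu_i')<\gamma<1$. When $\nu_i'$ replaces $\nu_i$, the regret is at least $(\mu_i'-\mu_1)(T-h_i)\mathrm P'(A_i)$ by (1). Consistency thus gives $T^\gamma\mathrm P'(A_i)\to0$. Let $\Lambda=\sum_{n\le h_i}\log\frac{d\nu_i}{d\nu_i'}(U^i_n)$. By a change of measure and the law of large numbers,

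$$\mathrm P(A_i)\le\mathrm P(\Lambda>\gamma\log T)+T^\gamma\mathrm P'(A_i)\to0.$$

Consistency and (1) also give $\mathrm P(n^1_T<T/2)\to0$. Fix $\varepsilon\in(0,\mu_1)$. By the law of large numbers again, with probability tending to one,

$$\overline U^1_T\ge S^1_{\lceil T/2\rceil}\ge\frac{\mu_1T}{4},\qquad n^i_T>h_i,\qquad\overline U^i_T\ge S^i_{h_i}\ge(\mu_i-\varepsilon)h_i\quad\text{for all }i\ge2.$$

We always have $W\ge\min(\overline U^1_T,\sum_{i\ge2}\overline U^i_T)$. So on this event, for large $T$, the nonnegative variable in (1) is at least $\sum_{i\ge2}(\Delta_i+\mu_i-\varepsilon)h_i$. The limit inferior is therefore at least $(\mu_1-\varepsilon)\sum_{i\ge2}c_i$. Let $\varepsilon\downarrow0$ and $c_i\uparrow1/d_i$. ∎

### B.2. Proof of Theorem 2

Start with the instance in which every arm is uniform on $\{1/2,1\}$. Put $h=\lfloor N^{2/3}\rfloor\le T/2$.

Suppose first that $\mathrm P(n^i_T>h)\ge3/4$ for every $i$. An arm pulled more than $h$ times earns at least $N^{2/3}/2$, and all such arms except at most one contribute to $W$. The regret is then at least

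$$\Big(\frac{3K}{4}-1\Big)\frac{N^{2/3}}{2}\ge\frac{K^{1/3}T^{2/3}}{8}.$$

Otherwise, $\mathrm P(n^i_T\le h)>1/4$ for some $i$. Raise the probability that this arm pays $1$ to $(1+\varepsilon)/2$, where $\varepsilon=N^{-1/3}/8$. The new distribution satisfies $\mathrm{KL}(\nu_i',\nu_i)\le\chi^2(\nu_i',\nu_i)=\varepsilon^2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives

$$\mathrm P'(n^i_T\le h)\ge\frac14-\sqrt{\frac{h\varepsilon^2}{2}}\ge\frac18.$$

Every other arm now has gap $\varepsilon/4$. By (1), the regret is at least $\frac\varepsilon4\cdot\frac T2\cdot\frac18=K^{1/3}T^{2/3}/512$. ∎

## Appendix C. Proof of the upper bound

### C.1. Proof of Theorem 3

We use three textbook facts.

- **Hoeffding's lemma.** If $U\in[0,1]$ has mean $\mu$, then $\mathrm Ee^{\lambda(U-\mu)}\le e^{\lambda^2/8}$ for all real $\lambda$. Consequently, the error $\xi$ of an average of $n$ independent copies satisfies $\mathrm P(\xi\ge x)\le e^{-2nx^2}$ for $x\ge0$, and the maximum of $K$ such errors has mean at most $\sqrt{(\log K)/(2n)}$ (Boucheron et al., 2013, Chapter 2).
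- **Ville's inequality.** A nonnegative supermartingale $(Z_n)$ satisfies $\mathrm P(\exists n:Z_n\ge a)\le\mathrm EZ_0/a$ for $a>0$.
- **Wald's identity.** If $\sigma$ is a bounded stopping time for the rewards of arm $i$, then $\mathrm ES^i_\sigma=\mu_i\mathrm E\sigma$.

We begin with two lemmas, each about a single arm. The first controls the largest shortfall of the best arm's index,

$$D=\max_{1\le n\le\tau}\big(\mu_1-\mathrm{UCB}^1_n\big)^+.$$

**Lemma 1.** *For every $x>0$, we have $\mathrm P(D>x)\le1/(Nx^3)$.*

*Proof of Lemma 1.* Define

$$Z_n=\int_x^\infty\exp\big(4\theta(n\mu_1-S^1_n)-2n\theta^2\big)\,\frac{3\,d\theta}{\theta^4}.$$

For each $\theta$, the exponential is a supermartingale by Hoeffding's lemma. Hence $(Z_n)$ is a nonnegative supermartingale, with $Z_0=x^{-3}$.

If $D>x$, then $y=\mu_1-S^1_n/n$ exceeds $x+b_n$ for some $n\le\tau$. Keep only the part of the integral over $[y,3y/2]$. There the exponent is $2ny^2-2n(\theta-y)^2\ge\frac32ny^2$, and the weight $3\theta^{-4}$ has integral $\frac{19}{27}y^{-3}\ge\frac12y^{-3}$. Thus

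$$Z_n\ \ge\ \frac{e^{ny^2}}{2y^3}\cdot e^{ny^2/4}\ \overset{(a)}{\ge}\ n^{3/2}\cdot\frac{N}{n^{3/2}}\ =\ N.$$

In (a), the first factor is bounded using $e^v/v^{3/2}\ge(2e/3)^{3/2}>2$ for $v>0$, and the second using $y>b_n$. Ville's inequality completes the proof. ∎

For an arm with $\Delta_i>0$, let $\sigma_i$ be the first $n\le\tau$ with $\mathrm{UCB}^i_n<\mu_i+\Delta_i/2$. Set $\sigma_i=\tau$ if there is no such $n$.

**Lemma 2.** *We have $\mathrm E\sigma_i\le(11+16L_i)/\Delta_i^2$.*

*Proof of Lemma 2.* Drop the arm label. Since $N/n^{3/2}=N\Delta^3\cdot(n\Delta^2)^{-3/2}$,

$$nb_n\le\sqrt{4nL+6n\log^+\frac1{n\Delta^2}}\ \overset{(a)}{\le}\ 2\sqrt{nL}+\frac{3}{2\Delta}\ \overset{(b)}{\le}\ \frac{n\Delta}{4}+\frac{8L+3}{2\Delta}.$$

Here (a) uses $\log^+z\le z/e$ and $6/e<9/4$, and (b) is the AM–GM inequality.

For $1\le n<\sigma$ we have $S_n+nb_n\ge n(\mu+\Delta/2)$, and so

$$S_n\ge n\Big(\mu+\frac\Delta4\Big)-\frac{8L+3}{2\Delta}.$$

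This last inequality also holds for $n=0$. Apply it at $n=\sigma-1$. As rewards are nonnegative, Wald's identity gives

$$\mu\,\mathrm E\sigma=\mathrm ES_\sigma\ge\mathrm ES_{\sigma-1}\ge(\mathrm E\sigma-1)\Big(\mu+\frac\Delta4\Big)-\frac{8L+3}{2\Delta}.$$

Rearranging, $\mathrm E\sigma\le1+4\mu/\Delta+(16L+6)/\Delta^2$. The claim follows because $\mu,\Delta\le1$. ∎

*Proof of Theorem 3.* Let $\omega+1$ be the first time at which the policy selects an arm that already has $\tau$ pulls, and call that arm $i^*$. If this never happens, set $\omega=T$ and $i^*=1$. Then $n^i_\omega\le\tau$ for every $i$, and by (P2) all pulls after time $\omega$ go to $i^*$. We claim that

$$\overline U^{i^*}_\omega\ge\overline U^1_\omega\qquad\text{and}\qquad\frac{S^{i^*}_\tau}{\tau}\ge\mu_1-D.\tag{2}$$

Both are immediate if $i^*=1$. Otherwise, (P1) at time $\omega+1$ gives $S^{i^*}_\tau/\tau\ge\mathrm{UCB}^1_{n^1_\omega}$. This index is at least $\overline U^1_\omega/\tau$ and at least $\mu_1-D$. Since $\overline U^{i^*}_\omega=S^{i^*}_\tau$, this proves (2).

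By the first inequality in (2),

$$\max_i\overline U^i_T\ \ge\ \overline U^1_\omega+\sum_{t>\omega}X_t\ =\ \sum_{t=1}^TX_t\,\mathbf 1\{I_t=1\text{ or }t>\omega\}.$$

Each indicator is determined before $X_t$ is drawn, so the right side has mean $\mathrm E\big(\mu_1n^1_\omega+(T-\omega)\mu_{i^*}\big)$. Subtracting from $\mu_1T$ and using $\omega=\sum_in^i_\omega$, we obtain

$$\mathrm{Reg}_T(\text{ADA-ETC},\boldsymbol\nu)\le\mu_1\sum_{i=2}^K\mathrm En^i_\omega+T\,\mathrm E\Delta_{i^*}.\tag{3}$$

**Regret from Explore.** Let $\Delta_i>0$. If $D\le\Delta_i/2$, the index of arm 1 never falls below $\mu_i+\Delta_i/2$, so (P1) gives $n^i_\omega\le\sigma_i$. The opposite event $\{D>\Delta_i/2\}$ has probability at most $p_i$ by Lemma 1. Since $n^i_\omega$ and $\sigma_i$ are at most $\tau$, Lemma 2 yields

$$\mathrm En^i_\omega\le\min\Big(\frac{11+16L_i}{\Delta_i^2},\tau\Big)+\tau p_i.\tag{4}$$

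**Regret from Commit.** Put $\xi_i=S^i_\tau/\tau-\mu_i$. The second inequality in (2) reads

$$\Delta_{i^*}\le\xi_{i^*}+D.\tag{5}$$

So either $\xi_{i^*}\ge\Delta_{i^*}/2$, or $D>\Delta_i/2$ for every $i\le i^*$. In both cases,

$$\Delta_{i^*}\le\sum_{i=2}^K\Delta_i\mathbf 1\{\xi_i\ge\Delta_i/2\}+\sum_{i=2}^K(\Delta_i-\Delta_{i-1})\mathbf 1\{D>\Delta_i/2\},$$

because in the second case the terms of the last sum with $i\le i^*$ telescope to $\Delta_{i^*}$. The two indicators have means at most $e^{-\tau\Delta_i^2/2}$ and $p_i$. Taking expectations and combining with (3) and (4) proves the instance-dependent bound.

**The worst case.** Inequalities (3) and (5) and Lemma 1 do not require a unique best arm. The first term of (3) is at most $K\tau\le2KN^{2/3}$. For the second, (5) and Lemma 1 give

$$\mathrm E\Delta_{i^*}\le\mathrm E\max_i\xi_i+\mathrm ED\le\sqrt{\frac{\log K}{2\tau}}+\int_0^\infty\min\Big(1,\frac1{Nx^3}\Big)dx\le\Big(\sqrt{\frac{\log K}{2}}+\frac32\Big)N^{-1/3}.$$

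Since $KN^{2/3}=TN^{-1/3}=K^{1/3}T^{2/3}$, the worst-case bound follows. ∎
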